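# Minimax Rates and a Sharp Threshold on Local Training for Federated Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much local training is compatible with statistical inference in federated linear stochastic approximation (LSA). Existing inference results require the local time $\eta H$, the step size times the number of local steps, to vanish. We show that it can instead grow logarithmically in the total sample size $M$, and we find the exact limit. For heterogeneous $L$-smooth convex quadratic problems and small step sizes, put $s=\pi\eta HL/\log M$. A server that observes only averaged models can recover the true solution if $s<1$, and no such server can if $s>1$. Below the threshold, the minimax error is $M^{-\beta(s)/2}$ up to logarithms, where $\beta(s)=\frac2\pi\big(\arccos\sqrt s-\sqrt{s(1-s)}\big)$. We also obtain the threshold and the exponent for non-symmetric systems and for every condition number. As applications, we attain this rate from one unmodified run of the algorithm, and we construct a multiplier bootstrap that is valid up to the threshold.

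## 1 Introduction

Federated Averaging (McMahan et al., 2017) saves communication by letting each of $N$ agents take $H$ local steps of size $\eta$ before the server averages their models. The progress made in a round is governed by the *local time* $\eta H$. So is the bias: when agents are heterogeneous, the iterates converge to a wrong point that depends on $\eta H$ (Pathak and Wainwright, 2020; Charles and Konečný, 2021).

The theory of inference for this algorithm therefore makes the local time vanish (Li et al., 2022; Gu and Chen, 2024; Bonnerjee et al., 2025). Levin et al. (2026) study its linear version, FedLSA, with an increasing number of local steps. Their Gaussian approximation and bootstrap bounds require $\eta H\ll\sqrt{\eta/N}$, which ensures that the bias is smaller than the noise. This leaves open whether heavier local training destroys the information needed for inference, or only displaces the iterates.

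In this paper, we answer this question in the minimax sense. Our contributions are the following.

- We find a **sharp threshold**. Let every round have local time at least $\tau$. Consistent estimation is possible below $\mathsf c\,\tau=\log M$ and impossible above it, whatever the server does. The constant $\mathsf c$ equals $\pi L$ for convex quadratic agents, $\pi^2L/2$ for cocoercive agents and $2\pi L$ for monotone agents.
- We determine the **minimax rate** below the threshold, with constants independent of the dimension (Theorem 1). For small step sizes it is $M^{-1/2+o(1)}$ whenever $\tau L=o(\log M)$, even though the bias of the iterates does not vanish.
- We show that the rate is attained by post-processing **one unmodified FedLSA run** (Theorem 2). We also give a **multiplier bootstrap** that is valid up to the threshold (Theorem 3).

**Notations and definitions.** We write $\mathbb E_c$ for the average over agents, $\mathbb H=\{\operatorname{Re}z>0\}$, and $\mathbb D$ for the open unit disc. The numerical range of a matrix $A$ is $\{v^*Av:v\in\mathbb C^d,\ \|v\|=1\}$. Each agent has $n$ samples, and $M=Nn$. Positive constants $c,C$ depend only on the parameters $\Omega/L$ and $a/L$ of Section 3, unless stated otherwise. We write $x\lesssim y$ if
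$$x\le(\log M)^C\,M^{C(\eta L)^{1/3}}\,y ,$$
and $x\asymp y$ if $x\lesssim y\lesssim x$. When $\eta L\le\log^{-3}M$, this notation hides only logarithms.

## 2 Related Work

**Federated stochastic approximation.** Charles and Konečný (2021) describe local updates on quadratics by matrix polynomials, as we do in (2). Mangold et al. (2025) expand the bias and cancel its first-order term by Richardson–Romberg extrapolation; see Huo et al. (2022) for higher orders in LSA. Their guarantees concern the limit of vanishing step size. Control variates remove the drift by giving each agent a persistent state (Karimireddy et al., 2020; Mangold et al., 2024). Lower bounds such as those of Glasgow et al. (2022) apply to the iterates of the algorithm, while Arjevani and Shamir (2015) bound the number of rounds. Our lower bound applies to every function of the server's observations.

**Statistical inference.** Li et al. (2022) and Gu and Chen (2024) prove asymptotic normality of averaged local SGD. Bonnerjee et al. (2025) and Levin et al. (2026) give non-asymptotic Gaussian approximations. The last paper is the closest to ours. It also points out that bootstrap multipliers should be shared by all agents, and our procedure keeps this feature.

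**Extrapolation from noisy data.** The duality between linear estimators and two-point lower bounds is classical (Donoho, 1994). Moitra and Saks (2013) and Polyanskiy et al. (2017) combine duality with complex analysis in population recovery, and we follow this general strategy. The stability of analytic continuation is studied by Demanet and Townsend (2019) and Trefethen (2020), and for completely monotone functions by Brown and Grabovsky (2024). In our problem the extrapolation distance grows with the logarithm of the precision, which produces the threshold. Our construction uses the standard device of correcting a cutoff function by Hörmander's $\bar\partial$ estimate.

## 3 Federated LSA Setting

The agents wish to solve $\bar A\theta_\star=\bar b$, where $\bar A=\mathbb E_c[\bar A^c]\in\mathbb R^{d\times d}$ and $\bar b=\mathbb E_c[\bar b^c]\in\mathbb R^d$.

**Stochastic estimation.** Agent $c$ draws i.i.d. samples $Z\sim\pi_c$, independently of the other agents. It observes unbiased estimates $A^c(Z)$ and $b^c(Z)$ of $\bar A^c$ and $\bar b^c$.

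**A1.** For every $c$, we have $\|\bar b^c\|\le L$, and both $\mathbb E^{1/4}\|A^c(Z)-\bar A^c\|^4$ and $\mathbb E^{1/4}\|b^c(Z)-\bar b^c\|^4$ are at most $2L$.

**Heterogeneity.** Fix a compact convex set $\Omega\subset\{\operatorname{Re}z\ge0,\ |z|\le L\}$ that is symmetric about the real axis and contains a nondegenerate real interval ending at $L$. Fix also $0<a\le L/2$.

**A2.** The numerical range of every $\bar A^c$ lies in $\Omega$, and $\bar A+\bar A^\top\succeq2aI$.

No similarity between agents is assumed. The choice $\Omega=[\mu,L]$ gives quadratic objectives with Hessian eigenvalues in $[\mu,L]$. The matrices allowed by Levin et al. (2026) are covered by $\Omega=\{\operatorname{Re}z\ge\mu,\ |z|\le L\}$. We denote by $\mathcal P$ the class of instances satisfying A1 and A2.

**Federated LSA protocols.** In round $t$, the server chooses a starting point $\vartheta_t$, a step size $\eta_t$ and a number of steps $H_t$. These choices may be randomized and may depend on all earlier observations. Each agent sets $\theta^c_{t,0}=\vartheta_t$ and, using fresh samples, computes
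$$\theta^c_{t,h}=\theta^c_{t,h-1}-\eta_t\big(A^c(Z^c_{t,h})\theta^c_{t,h-1}-b^c(Z^c_{t,h})\big),\qquad h=1,\dots,H_t. \tag{1}$$
The server observes only $\theta_t=\mathbb E_c[\theta^c_{t,H_t}]$, as under secure aggregation. FedLSA is the choice $\vartheta_t=\theta_{t-1}$. Server momentum, adaptive server optimizers and restarts are also included.

**S1.** In every round, $\eta_t\le\eta$ and $\eta_tH_t\ge\tau$. Moreover, $\sum_tH_t\le n$.

We call a pair $(\eta_t,H_t)$ that satisfies the first two conditions *admissible*. The minimax risk is
$$\mathcal R=\inf\ \sup_{\mathcal P}\ \mathbb E\|\hat\theta-\theta_\star\|,$$
where the infimum runs over all protocols satisfying S1 and all estimators computed by the server.

## 4 Minimax Bounds for FedLSA

Throughout, we assume that $\tau L\ge1$, that $\eta L$ is below a small constant, and that $M$ is above a large constant. We set
$$\kappa=\max\{(\eta L)^{1/3},\ 2/\log M\}.$$

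### 4.1 Reduction to an approximation problem

Taking expectations in (1) gives
$$\mathbb E[\theta_t-\vartheta_t\mid\vartheta_t,\eta_t,H_t]=\mathbb E_c\big[p_{\eta_t,H_t}(\bar A^c)(\bar b^c-\bar A^c\vartheta_t)\big],\qquad p_{\eta,H}(\lambda)=\frac{1-(1-\eta\lambda)^H}{\lambda}. \tag{2}$$
Client drift arises because $p_{\eta,H}$ is not constant. A *filter* is a finite combination $F=\sum_jw_j\,p_{\eta_j,H_j}$ over admissible pairs. If $F\approx1$ on $\Omega$, the same combination of observed increments estimates the undistorted residual $\bar b-\bar A\vartheta$. The resulting bias and noise are measured by
$$\operatorname{cost}(F)=\sup_{\Omega}|1-F|+M^{-1/2}\|w\|_1 .$$

### 4.2 The exponent

Start a planar Brownian motion at $z\in\mathbb H$, and let $\xi$ be the point where it first meets $\Omega\cup i\mathbb R$. Define
$$\omega(z)=\mathbb P_z(\xi\in i\mathbb R),\qquad m(z)=\operatorname{Re}z-\mathbb E_z[\operatorname{Re}\xi],$$
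and
$$\mathsf c=2\inf_{x>L}\frac{m(x)}{\omega(x)},\qquad s=\frac{\mathsf c\,\tau}{\log M},\qquad \beta(s)=\max_{x\ge L}\Big\{\omega(x)-\frac{2s}{\mathsf c}\,m(x)\Big\}. \tag{3}$$
Thus $\beta(s)>0$ for $s<1$, and $\beta(s)=0$ for $s\ge1$. These quantities are explicit in the main cases.

**Proposition 1.** *(i) If $0\in\Omega$, then $\mathsf c=2\pi\operatorname{cap}(\Omega\cup-\Omega)$, where $\operatorname{cap}$ is the logarithmic capacity, and*
$$\beta(s)=\frac2\pi\Big(\arccos\sqrt s-\sqrt{s(1-s)}\Big),\qquad0<s\le1 .$$
*In particular:*

| Agents | $\Omega$ | $\mathsf c$ |
|---|---|---|
| convex quadratic | $[0,L]$ | $\pi L$ |
| cocoercive | disc with diameter $[0,L]$ | $\pi^2L/2$ |
| monotone | right half-disc of radius $L$ | $2\pi L$ |

*(ii) If $\Omega=[\mu,L]$ with $0<\mu<L$, then $\mathsf c=2\int_0^{\pi/2}\sqrt{L^2-\mu^2\sin^2u}\,du$.*

### 4.3 Minimax rate and threshold

**Theorem 1.** *Consider the class $\mathcal P$ and protocols satisfying S1.*

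1. *If $\eta Ln\ge\log^9M$, then $\mathcal R\lesssim M^{-\beta(s)/2}$. This is attained with the constant step size $\eta$.*
2. *If $d\ge2$ and $N\ge5\log^3M$, then $\mathcal R\gtrsim M^{-\beta(s)/2}$.*
3. *If the conditions of part 2 hold and $1-1/s\ge C\kappa$, then $\mathcal R\ge c\,(1-1/s)^2$.*

*The lower bounds hold even if the server knows every $\bar A^c$. They also hold for the worst-case expected diameter of any confidence set with coverage at least $3/4$ over $\mathcal P$.*

All our estimators rely on the following filter.

**Proposition 2.** *Let $s<1$. There are integers $H^{(0)}<\dots<H^{(P)}$ with*
$$P\le C\log^5M,\qquad\tau\le\eta H^{(j)}\le\frac{C\log M}{\kappa L},$$
*and real weights $w_0,\dots,w_P$, such that $F=\sum_jw_j\,p_{\eta,H^{(j)}}$ has $\operatorname{cost}(F)\lesssim M^{-\beta(s)/2}$.*

The $H^{(j)}$ form an explicit arithmetic progression. The weights can be found by minimizing the cost, a convex program that does not involve the data.

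**Proof sketch.** Both bounds come from the function $V=\frac12(\log M)\,\omega-\tau m$. Along the real axis it has a maximum of height $\frac12\beta(s)\log M$, which is a mountain pass between $\Omega$ and infinity.

For the upper bound, we cut off the constant function $1$ along the ridge through this pass. Solving a $\bar\partial$ equation makes it holomorphic again, and the Taylor coefficients of the result give the weights.

For the lower bound, note that the slope of $\lambda F(\lambda)$ must change from $1$ on $\Omega$ to $0$ far to the right. The maximum principle bounds its second differences by the cost of $F$ times $e^V$, so the cost cannot be too small. Duality then produces two indistinguishable populations of agents. Complete proofs are in Appendices A–D.

**Discussion.** Lemma 1(d) turns part 1 into
$$\mathcal R\lesssim M^{-1/2}\exp\big(2\sqrt{\tau L\log M}\big).$$
For small step sizes, a fixed amount of local training, however large, therefore costs only a subpolynomial factor. Every protocol has at most $\eta n/\tau$ rounds. If $n\ge\log^{12}M$, the choice $\eta L=\log^9M/n$ attains the minimax rate in at most $\log^9M$ rounds.

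The fastest local mode is damped by $e^{-\tau L}$. Comparing this with the noise level $M^{-1/2}$ would suggest $\mathsf c=2L$. By Proposition 1(ii), this value is correct for quadratics only in the limit $\mu\to L$. The true constant is larger because the contributions of different agents can cancel in the average.

## 5 Inference Below the Threshold

In this section we take $\eta L=\log^{-3}M$ and assume that the noise is nondegenerate. Constants may also depend on $d$, $\sigma$ and the parameters $k,\varepsilon$ below.

**A3.** For some $\sigma\in(0,1]$, all $c$ and all $\theta$, we have $\operatorname{Cov}\big(A^c(Z)\theta-b^c(Z)\big)\succeq\sigma^2L^2I$.

### 5.1 Estimation from an unmodified run

The protocol behind Theorem 1 chooses its starting points. For moderate $N$ this is unnecessary, because the noise moves the iterates enough to reveal the affine map (2).

Run FedLSA from $\theta_0=0$ with constant step size $\eta$ and an increasing number of local steps. Use $H^{(0)}$ steps for $r=\lfloor n/\sum_jH^{(j)}\rfloor$ rounds, then $H^{(1)}$ steps for $r$ rounds, and so on. Let $\hat g_j$ be the affine least-squares fit of $\theta_t-\theta_{t-1}$ on $\theta_{t-1}$ over the rounds $t\ge2$ of block $j$. Let $\hat\theta$ minimize $\|\sum_jw_j\hat g_j(\theta)\|$ over $\|\theta\|\le L/a$.

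**Theorem 2.** *Assume A1–A3, $s<1$, $N\le\log^kM$, and $\bar A^c+(\bar A^c)^\top\succeq(2L/\log M)I$ for all $c$. Then $\|\hat\theta-\theta_\star\|\lesssim M^{-\beta(s)/2}$ with probability at least $1-1/\log M$.*

The last assumption holds automatically for large $M$ if $0\notin\Omega$. The hard instances of Theorem 1(2) satisfy it, and they satisfy A3 with $\sigma^2=1/d$. Hence, for $d\ge2$ and $5\log^3M\le N\le\log^kM$, no protocol improves on this run by more than logarithmic factors.

### 5.2 Bootstrap validity

Let $e_1,\dots,e_d$ be the standard basis and $e_0=0$. A *sweep* consists of one round with $H^{(j)}$ steps from each of these points, for every $j$. For sweep $i$, let $Y_i$ be the affine map whose value at each of these points is the $w$-weighted sum of the increments observed from it.

Perform as many sweeps as the budget allows, say $r$. Write $r^{-1}\sum_iY_i(\theta)=\hat b-\hat A\theta$, and set
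$$\hat\theta=\hat A^{-1}\hat b,\qquad\hat\theta^{\mathsf b}=\hat\theta+\hat A^{-1}\frac1r\sum_{i=1}^r\gamma_i\,Y_i(\hat\theta).$$
The multipliers $\gamma_i$ are independent standard Gaussians drawn by the server, so the bootstrap needs no further communication. If $\hat A$ is singular, set both estimators to zero. Let $\mathbb P^{\mathsf b}$ denote probability given the data.

**Theorem 3.** *Assume A1–A3. Fix $\varepsilon\in(0,1)$, and suppose that $s\le1-\varepsilon$ and $n\ge M^\varepsilon$. Use the filter of Proposition 2 with $M$ replaced by $M^{1+\varepsilon'}$, where $\varepsilon'=\min\{\varepsilon,\beta(1-\varepsilon)/2\}$. Then, with probability at least $1-M^{-c}$,*
$$\sup_{B\text{ convex}}\big|\mathbb P^{\mathsf b}(\hat\theta^{\mathsf b}-\hat\theta\in B)-\mathbb P(\hat\theta-\theta_\star\in B)\big|\le M^{-c},$$
*and the conditional covariance $\hat\Sigma$ of $\hat\theta^{\mathsf b}$ satisfies $\|\hat\Sigma\|^{1/2}\le M^{-\beta(s)/2+\varepsilon}$.*

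## 6 Conclusion

We identified the amount of local training at which client drift becomes irreversible, and the best possible accuracy below it. Inference does not require a vanishing local time: it remains possible up to an explicit multiple of $\log M$.

The lower bound concerns agents that keep no state, use each sample once, and reveal only their average. It does not restrict control variates, additional messages or the replay of stored samples. Our upper bounds are specific to linear problems, and we have not optimized the logarithmic factors. For a step size that does not tend to zero, the exponent is determined up to an error $O((\eta L)^{1/3})$.

# Appendix

Replacing $(A^c,b^c,\eta_t)$ by $(A^c/L,b^c/L,\eta_tL)$ leaves the iterates unchanged, so we take $L=1$. Then $\|\bar A^c\|\le2$ and $\|\theta_\star\|\le1/a$. Put
$$\ell=\tfrac12\log M,\qquad\beta=\beta(s),\qquad V=\ell\omega-\tau m,\qquad\text{so that}\quad\max_{x\ge1}V(x)=\ell\beta .$$
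We have $\eta\le\kappa^3$ and $\ell\kappa\ge1$, and $\lesssim$ hides factors $\ell^Ce^{C\ell\kappa}$.

Fix $\nu\in(0,1/4]$ with $[1-2\nu,1]\subset\Omega$. By the standing assumptions, $\kappa\le\kappa_0$ for a sufficiently small constant $\kappa_0<\nu$. The cited results (T1)–(T5) are stated in Appendix E.

## A Properties of the exponent

The functions $\omega$ and $m$ are continuous on $\mathbb H$, harmonic off $\Omega$, and zero on $\Omega\cap\mathbb H$. Moreover, $\omega\to1$ at points of $i\mathbb R\setminus\Omega$. These are standard properties of the Dirichlet problem, since every point of a nondegenerate continuum is regular.

**Lemma 1.**

- *(a) On $\mathbb H$, we have $m\ge0$ and $0\le\operatorname{Re}z-m\le1-\omega\le2/|z|$.*
- *(b) If $\operatorname{Re}z\ge\kappa$, then $\omega(z)\le C\sqrt{\operatorname{dist}(z,\Omega)/\kappa}$.*
- *(c) $2\le\mathsf c\le16$.*
- *(d) $\ell(1-\beta)\le2\sqrt{2\tau\ell}$, and $\beta((1-u)s)\le\beta(s)+2u$ for $0\le u\le1/2$.*

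*Proof.* (a) The real part of the stopped motion is a nonnegative supermartingale, so $m\ge0$. The next two inequalities hold because $\operatorname{Re}\xi\in[0,1]$, with $\operatorname{Re}\xi=0$ on $i\mathbb R$. For $|z|\ge2$, the probability of meeting the unit half-disc before $i\mathbb R$ is $\frac4\pi\operatorname{Re}\arctan(1/z)\le2/|z|$. For $|z|<2$ the last inequality is trivial.

(b) To reach $i\mathbb R$, the motion must leave the open disc of radius $\kappa$ about $z$. The connected set $\Omega$ has diameter greater than $2\kappa$, so (T1) applies.

(c) By (a), $m(x)-\omega(x)\ge x-1\ge0$ for $x\ge1$. Also $m(4)\le4$ and $\omega(4)\ge1/2$.

(d) By (a), $\ell\beta\ge\ell-2\ell/x-\tau x$ for $x\ge1$. Take $x=\sqrt{2\ell/\tau}$; if this is below $1$, the claim follows from $\beta\ge0$. At the maximizer defining $\beta((1-u)s)$, we have $(1-u)\frac{2s}{\mathsf c}m\le\omega\le1$. Evaluating (3) at this point gives the second claim. ∎

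**Proof of Proposition 1.** (i) The compact set $K=\Omega\cup-\Omega$ is star-shaped, locally connected, and symmetric about both axes. Let $\Psi(z)\sim z/\operatorname{cap}K$ map its complement conformally onto $\{|w|>1\}$, and put $\phi=(\Psi-1/\Psi)/2$.

By symmetry, $\phi$ maps $\mathbb H\setminus\Omega$ onto $\mathbb H$ and $(1,\infty)$ onto $(0,\infty)$. The boundary part $\partial\Omega\cap\mathbb H$ corresponds to $(-i,i)$, and $i\mathbb R\setminus\Omega$ corresponds to $i\mathbb R\setminus[-i,i]$. The bounded harmonic functions $\frac2\pi\operatorname{Re}\arctan\phi$ and $\operatorname{Re}(z-2\phi\operatorname{cap}K)$ thus have the same boundary values as $\omega$ and $\operatorname{Re}z-m$, except at finitely many points. By (T2), they are equal to these functions.

So, with $y=\phi(x)$,
$$\omega(x)=\tfrac2\pi\arctan y,\qquad m(x)=2y\operatorname{cap}K .$$
Hence $\mathsf c=2\pi\operatorname{cap}K$ and $\beta(s)=\frac2\pi\max_y(\arctan y-sy)$. The maximum is attained at $y=\sqrt{1/s-1}$, which gives the formula. In the three examples, $\phi$ equals $\sqrt{z^2-1}$, $\cot(\pi/(2z))$ and $(z-1/z)/2$, so the capacities are $1/2$, $\pi/4$ and $1$.

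(ii) Let $\mathsf K,\mathsf E$ be the complete elliptic integrals of modulus $\mu$, and let $R(u)=\sqrt{(u^2-\mu^2)(u^2-1)}$. We claim that
$$\omega(z)=\operatorname{Re}\int_1^z\frac{du}{\mathsf KR(u)},\qquad m(z)=\operatorname{Re}\int_1^z\frac{u^2-1+\mathsf E/\mathsf K}{R(u)}\,du .$$
Both differentials are imaginary along $[\mu,1]$ and along $i\mathbb R$. The right-hand sides are therefore single-valued, zero on $[\mu,1]$, and constant on $i\mathbb R$. These constants are $1$ and $0$, because
$$\int_1^\infty\frac{du}R=\int_0^\mu\frac{du}{|R|}=\mathsf K,\qquad\int_0^\mu\frac{u^2\,du}{|R|}=\mathsf K-\mathsf E .$$
The first right-hand side is bounded, and the second differs from $\operatorname{Re}z$ by a bounded function. The claim follows from (T2).

Finally, $m'(x)/\omega'(x)=\mathsf K(x^2-1)+\mathsf E$ is increasing on $(1,\infty)$. Thus $\inf m/\omega=\mathsf E$. ∎

**Lemma 2.** *Let $s<1$ and $U=V+\tau\operatorname{Re}z$. Let $G$ be the component of $\{z\in\mathbb H:V<\ell\beta\}$ that contains $\Omega\cap\mathbb H$. Then $U$ is subharmonic on $\mathbb H$, $0\le U\le\ell$, and $\tau\operatorname{Re}z\le\ell(1-\beta)$ on $G$.*

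*Proof.* Lemma 1(c) gives $\tau<\ell$. Since $U=\ell\omega+\tau(\operatorname{Re}z-m)$, Lemma 1(a) gives $0\le U\le\ell$. In particular, $V<0$ on the half-plane $\{\operatorname{Re}z>\ell/\tau\}$.

We show that $V\ge0$ on $G$. Otherwise $G$ contains a component of $\{V<0\}$. There $V$ is harmonic, and its lower limits at finite boundary points are nonnegative, because $V\ge-\tau\operatorname{Re}z$. By (T2), $V$ is unbounded on this component, so $\operatorname{Re}z$ is unbounded there too. Hence $G$ contains the half-plane above.

Let $x_*>1$ satisfy $V(x_*)=\ell\beta$. Join $1$ to a real point beyond $x_*$ by a path in $G$. By symmetry, we may take the path in the closed upper half-plane. Together with its mirror image, it forms a closed curve in $G$ that winds once around $x_*$. So $x_*$ lies in a bounded component $O$ of the complement of this curve, and $\bar O\subset\mathbb H$. On the boundary of $O\setminus\Omega$ we have $V<\ell\beta$, which contradicts the maximum principle at $x_*$.

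Thus $V$ is zero on $\Omega\cap\mathbb H$, nonnegative nearby, and harmonic elsewhere. It is therefore subharmonic, and so is $U$.

Finally, moving right from any $z\in G$, we reach a point $z'$ with $V(z')=\ell\beta$. Then $\tau\operatorname{Re}z\le U(z')-V(z')\le\ell(1-\beta)$. ∎

## B Proof of Proposition 2

**Change of variable.** Set $q=\lceil\kappa^3/\eta\rceil$, $\Delta=q\eta\in[\kappa^3,2\kappa^3]$ and $J=\lceil\tau/\Delta\rceil$. Write $p_H=p_{\eta,H}$. The map
$$z(x)=\kappa+(1-2\kappa)\,v(x),\qquad v(x)=\frac2\Delta\,\frac{1-x}{1+x},$$
sends $\mathbb D$ conformally onto $\{\operatorname{Re}z>\kappa\}$. We use it to regard functions of $z$ as functions of $x$.

For $\lambda\in\Omega$, put
$$x_\lambda=e^{-\kappa\Delta}(1-\eta\lambda)^q=1-\Delta(\lambda+\kappa)+O(\Delta^2),$$
and let $D_\lambda$ be the disc of radius $\Delta^2$ about $x_\lambda$. On $D_\lambda$ we have, for some constant $C_0\ge1$,
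$$|z(x)-\lambda'|\le C_0\kappa^3,\qquad\text{where }\lambda'=(1-2\kappa)\lambda+2\kappa(1-\kappa).$$
By convexity, $\lambda'\in\Omega$. Also $\operatorname{Re}z>\kappa$ on $D_\lambda$, so $D_\lambda\subset\mathbb D$.

By Lemma 1(b), there is a constant $C_1$ such that
$$\operatorname{Re}z\ge\kappa\ \text{ and }\ \operatorname{dist}(z,\Omega)\le C_0\kappa^3\quad\Longrightarrow\quad V(z)\le C_1\ell\kappa. \tag{4}$$
If $\beta\le(C_1+2)\kappa$, zero weights already have cost $1\lesssim e^{-\ell\beta}$. So assume $\beta>(C_1+2)\kappa$.

**The cutoff.** Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
$$\chi(z)=\psi\Big(\frac{\ell\beta-V(z)}{\ell\kappa}\Big)\,\psi(3-\kappa|z|)\quad\text{on }G,\qquad\chi=0\quad\text{on }\mathbb H\setminus G .$$
This function is smooth, because it equals $1$ near $\Omega\cap\mathbb H$ and $0$ near $\partial G\cap\mathbb H$. Applying (4) along the segment from $\lambda'$ to $z(x)$ shows that $\chi=1$ on $D_\lambda$.

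We claim that
$$V\ge\ell(\beta-2\kappa)\quad\text{wherever }\nabla\chi\ne0. \tag{5}$$
This is clear where the first factor varies. Where the second varies, $|z|\ge1/\kappa$, and Lemmas 1(a) and 2 give $V\ge\ell(1-2\kappa)-\ell(1-\beta)$.

By (4) and (5), a point with $\operatorname{Re}z>\kappa$ and $\nabla\chi\ne0$ is at distance at least $\kappa^3$ from $\Omega$. The gradient estimate for the harmonic function $U\in[0,\ell]$ gives $|\nabla V|\le C\ell\kappa^{-3}$ there. Hence $|\nabla\chi|\le C\kappa^{-4}$. The Dirichlet integral is conformally invariant, so in the variable $x$,
$$\int_{\mathbb D}|\nabla\chi|^2\le C\kappa^{-10}. \tag{6}$$

On the support of $\chi$ we have $|v|\le C/\kappa$. Thus $|x-1|\le C\kappa^2$ and $\log x=-\Delta v+O(\Delta^3|v|^3)$. Using $\tau\le\ell$ and $\tau\operatorname{Re}z\le\ell$, we obtain
$$\big|J\log|x|+\tau\operatorname{Re}z\big|\le C\ell\kappa\quad\text{on the support of }\chi. \tag{7}$$

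**Holomorphic correction.** Let
$$f(x)=q\,\frac{1-(e^{\kappa\Delta}x)^{1/q}}{1-e^{\kappa\Delta}x}=\int_0^1\big(1+t(e^{\kappa\Delta}x-1)\big)^{1/q-1}dt .$$
Near the support of $\chi$, this function is holomorphic and bounded by $2$. It satisfies $f(x_\lambda)=\Delta/p_q(\lambda)$.

Put $g=fx^{-J}\bar\partial\chi$. By (5)–(7), $\|ge^{-U}\|_{L^2(\mathbb D)}\lesssim e^{-\ell\beta}$. Since $U$ is subharmonic, (T3) gives a function $u$ with
$$\bar\partial u=g,\qquad\|ue^{-U}\|_{L^2(\mathbb D)}\lesssim e^{-\ell\beta}.$$
Then $W=\chi fx^{-J}-u$ is holomorphic on $\mathbb D$. By Lemma 2 and (7), $\|W\|_{L^2(\mathbb D)}\lesssim e^{\ell(1-\beta)}$. Its Taylor coefficients therefore satisfy
$$|W_j|\lesssim\sqrt{j+1}\;e^{\ell(1-\beta)}. \tag{8}$$

On $D_\lambda$, the holomorphic function $f-x^JW$ equals $x^Ju$. By (4) and (7), its modulus there is $\lesssim|u|e^{-U}$. The mean value property on $D_\lambda$, together with $|p_q(\lambda)|\le2\Delta$, gives
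$$\big|1-\Delta^{-1}p_q(\lambda)\,x_\lambda^J\,W(x_\lambda)\big|\lesssim e^{-\ell\beta},\qquad\lambda\in\Omega. \tag{9}$$

**Truncation.** Since $|1-\eta\lambda|^2\le1+\eta^2$, we have $|x_\lambda|\le e^{-\kappa^4/2}$. Let $P=\lceil4\ell/\kappa^4\rceil$. By (8), the terms $j\ge P$ of $W(x_\lambda)$ contribute $\lesssim e^{-\ell\beta}$. So (9) remains true when $W$ is truncated to $j<P$.

Set $H^{(j)}=q(J+j)$ for $0\le j\le P$. Then $\tau\le\eta H^{(j)}\le C\ell/\kappa$, and
$$p_q(\lambda)\,x_\lambda^{J+j}=e^{-\kappa\Delta(J+j)}\big(p_{H^{(j+1)}}(\lambda)-p_{H^{(j)}}(\lambda)\big).$$
The truncated approximation in (9) is therefore a filter, and (8) gives $\|w\|_1\lesssim e^{\ell(1-\beta)}$. Since $\Omega$ is symmetric, replacing the weights by their real parts does not increase the cost. ∎

## C Proof of the lower bounds

In this appendix, $\kappa$ may be any number in $[\max\{\eta^{1/3},1/\ell\},\kappa_0]$. Put
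$$\Omega_\kappa=\Omega\cap\{\operatorname{Re}z\ge\kappa\},\qquad\ell'=\frac{\ell}{1-2\kappa},\qquad\tau'=(1-2\kappa)\tau,$$
$$\Lambda=\max_{x\ge1}\{\ell'\omega(x)-\tau'm(x)\}=\ell'\,\beta\big((1-2\kappa)^2s\big)\ge0 .$$

### C.1 Lower bound for filters

**Lemma 3.** *Every filter $F$, with real or complex weights, satisfies*
$$\epsilon:=\sup_{\Omega_\kappa}|1-F|+e^{-\ell}\|w\|_1\ \ge\ \epsilon_0:=\frac{c\,\kappa^2e^{-\Lambda}}{1+\ell/\tau}.$$

*Proof.* Let
$$Q(z)=\sum_jw_j(1-\eta_jz)^{H_j}=\sum_jw_j-zF(z).$$
On $\Omega_\kappa$, it is within $\epsilon$ of an affine function of slope $-1$. If $\operatorname{Re}z\ge\kappa$ and $|z|\le1/\kappa$, then
$$|1-\eta_jz|^{H_j}\le\exp\big(-\eta_jH_j(\operatorname{Re}z-\eta|z|^2/2)\big)\le e^{-\tau(\operatorname{Re}z-\kappa)}.$$

For $k=0,1,2$, put $z_k=(1-2\kappa)z+2\kappa(1-k\nu)$. If $z\in\Omega$, then $z_k\in\Omega_\kappa$ by convexity. If $\operatorname{Re}z\ge0$ and $|z|\le1/\kappa$, the last display gives
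$$|Q(z_k)|\le\epsilon\,e^{\ell-\tau'\operatorname{Re}z}\le\epsilon\,e^{\ell-\tau'm(z)}, \tag{10}$$
where $m=0$ on $i\mathbb R$.

With $\delta=2\kappa\nu/(1-2\kappa)$, define the differences
$$D(z)=Q(z_1)-Q(z_0),\qquad S(z)=D(z-\delta)-D(z)=Q(z_2)-2Q(z_1)+Q(z_0).$$
On $\Omega$ we have $|D-2\kappa\nu|\le2\epsilon$ and $|S|\le4\epsilon$.

Consider the function
$$\log\frac{|S|}{4\epsilon}+\tau'm-\ell'\omega\qquad\text{on }\{z\in\mathbb H\setminus\Omega:|z|<1/\kappa\}.$$
It is subharmonic and, by (10), bounded above. Its upper limits are nonpositive on $\partial\Omega\cap\mathbb H$. By (10), the same holds on $i\mathbb R\setminus\Omega$ and on $|z|=1/\kappa$, since $\ell'\omega\ge\ell$ there. At most two boundary points remain, so the function is nonpositive by (T2). In particular,
$$|S(x)|\le4\epsilon e^\Lambda\qquad\text{for }1\le x\le1/\kappa .$$

Let $x_0=\min\{1/\kappa,\ 1+\ell/\tau'\}$. We have $\ell-\tau'x_0\le\Lambda$. In the first case this follows from $\ell\le\ell'\omega(x_0)$ and $m(x_0)\le x_0$, and in the second from $\Lambda\ge0$. So (10) gives $|D(x_0)|\le2\epsilon e^\Lambda$.

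Now move left from $x_0$ in steps of length $\delta$. After at most $x_0/\delta$ steps we reach $(1-\delta,1]\subset\Omega$, and each step changes $D$ by at most $4\epsilon e^\Lambda$. Therefore
$$2\kappa\nu\le4\epsilon e^\Lambda(1+x_0/\delta),$$
which proves the lemma. ∎

### C.2 Proof of Theorem 1, parts 2 and 3

**A dual measure.** On complex continuous functions on $\Omega_\kappa$, consider the seminorm
$$f\mapsto\inf_F\Big\{\sup_{\Omega_\kappa}|f-F|+e^{-\ell}\|w\|_1\Big\}.$$
By Lemma 3, its value at $f=1$ is at least $\epsilon_0$. The Hahn–Banach and Riesz theorems give a complex measure $\zeta$ on $\Omega_\kappa$, of total variation at most $1$, with
$$\int d\zeta\ge\epsilon_0,\qquad\Big|\int p_{\eta',H}\,d\zeta\Big|\le e^{-\ell}\quad\text{for all admissible }(\eta',H).$$

**Reduction to few atoms.** Put $y=1-\kappa\lambda$, so that $|y|^2\le1-\kappa^2$ on $\Omega_\kappa$. If $X\sim\operatorname{Bin}(H,\eta'/\kappa)$, then $(1-\eta'\lambda)^H=\mathbb E[y^X]$. Hence
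$$p_{\eta',H}(\lambda)=\kappa\sum_{j\ge0}\mathbb P(X>j)\,y^j .$$
The terms with $j\ge j_0:=\lceil4\ell^3\rceil$ sum in modulus to at most $2\ell e^{-2\ell}\le e^{-\ell}$.

By Carathéodory's theorem, the moments $\int y^jd\zeta$ with $j<j_0$ are also those of an atomic measure $\tilde\zeta=\sum_i\alpha_iu_i\delta_{\lambda_i}$. Here $\alpha$ is a positive probability vector, $|u_i|\le1$, $\lambda_i\in\Omega_\kappa$, and there are at most $2j_0+1\le N/4$ atoms. Consequently,
$$\int d\tilde\zeta\ge\epsilon_0,\qquad\Big|\int p_{\eta',H}\,d\tilde\zeta\Big|\le3e^{-\ell}\quad\text{for all admissible }(\eta',H).$$

**Two instances.** Identify $\mathbb R^2$ with $\mathbb C$. For each $i$, take $N_i=\lceil N\alpha_i/4\rceil$ agents with
$$\bar A^c=\text{multiplication by }\lambda_i,\qquad\bar b^c=\pm\frac{N\alpha_i}{40N_i}\,u_i .$$
The numerical range of this matrix is the segment $[\bar\lambda_i,\lambda_i]\subset\Omega$. At least $N/2$ agents remain, and they receive $\bar A^c=I$ and $\bar b^c=0$.

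The matrices are observed without noise, and $b^c(Z)\sim\mathcal N(\bar b^c,I/2)$. If $d>2$, append coordinates with identity matrix, zero offset and independent $\mathcal N(0,1/d)$ noise.

The two signs define two instances in $\mathcal P$ with the same matrices. Since $\|\bar A\|\le1$, their solutions satisfy $\|\theta^+_\star-\theta^-_\star\|\ge\epsilon_0/20$.

**Indistinguishability.** Condition on the past and on the server's choices in round $t$. The first two coordinates of $\theta_t$ form a circular complex Gaussian variable. Its variance is the same under both instances. Since $\eta_tH_t\ge1$, this variance is at least
$$\frac{\eta_t^2}{2N}\sum_{h<H_t}(1-\eta_t)^{2h}\ge\frac{\eta_t}{5N}\ge\frac1{5NH_t}.$$
By (2), the two means differ by at most $3e^{-\ell}/20$. The other coordinates are independent of these and have the same conditional law under both instances.

By the chain rule and $\sum_tH_t\le n$, the Kullback–Leibler divergence between the two transcripts is at most $\frac9{400}\cdot5<\frac18$. Their total variation distance is therefore at most $1/4$.

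Le Cam's two-point bound gives $\mathcal R\ge c\,\epsilon_0$. A confidence set with coverage $3/4$ contains both solutions with probability at least $1/4$ under either instance. Its expected diameter is thus at least $\epsilon_0/80$.

**Choice of $\kappa$.** For part 2, take $\kappa=\max\{\eta^{1/3},1/\ell\}$. Lemma 1(d) gives $\Lambda\le\ell\beta+C\ell\kappa$, so $\epsilon_0\gtrsim e^{-\ell\beta}$.

For part 3, take $\kappa=\kappa_0(1-1/s)$, which the hypothesis allows. Then $(1-2\kappa)^2s\ge1$, so $\Lambda=0$. Also $\ell/\tau\le8$ by Lemma 1(c). Hence $\epsilon_0\ge c(1-1/s)^2$. ∎

## D Proof of the upper bounds

Let $g_j(\vartheta)$ be the right-hand side of (2) for the pair $(\eta,H^{(j)})$. By (T4),
$$\Big\|\sum_jw_jg_j(\vartheta)-(\bar b-\bar A\vartheta)\Big\|\le C(1+\|\vartheta\|)\sup_\Omega|1-F|. \tag{11}$$

### D.1 Proof of Theorem 1, part 1

For $s\ge1$, output $\hat\theta=0$. Assume now that $s<1$.

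**Variance of one round.** Consider a round with $H=H^{(j)}$ steps from a point with $\|\vartheta\|\le1/a$. By A1 and A2,
$$\mathbb E\|(I-\eta A^c(Z))v\|^2\le(1+8\eta^2)\|v\|^2 .$$
Moreover, $\eta^2H\le C\ell\kappa$ and $\eta H\le C\ell^2$. The mean $\bar\theta_h$ of a local iterate therefore has norm $\lesssim1$.

The fluctuation $\varphi_h=\theta^c_{t,h}-\bar\theta_h$ satisfies
$$\varphi_h=(I-\eta A^c(Z_h))\varphi_{h-1}-\eta\big[(A^c(Z_h)-\bar A^c)\bar\theta_{h-1}-(b^c(Z_h)-\bar b^c)\big].$$
The two terms are uncorrelated, because $\varphi_{h-1}$ is centered and independent of $Z_h$. Hence $\mathbb E\|\varphi_H\|^2\lesssim\eta^2H\lesssim\eta$. The average over agents has variance $\lesssim\eta/N$.

**The protocol.** Let $K=\lceil8\ell/a^2\rceil$ and $r=\lfloor n/(K\sum_jH^{(j)})\rfloor$. Since $K\sum_j\eta H^{(j)}\le C\ell^8$, we have $r\ge1$ and $r\gtrsim\eta n$.

Given $\vartheta$, run $r$ rounds with $H^{(j)}$ steps from $\vartheta$, for each $j$. Let $\hat g(\vartheta)$ be the $w$-weighted sum of the average increments. By (11), the variance bound and Proposition 2,
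$$\mathbb E^{1/2}\|\hat g(\vartheta)-(\bar b-\bar A\vartheta)\|^2\lesssim\operatorname{cost}(F)\lesssim e^{-\ell\beta}.$$

Starting from $0$, repeat $K$ times the update $\vartheta\leftarrow\Pi\big(\vartheta+\frac a4\hat g(\vartheta)\big)$, where $\Pi$ projects onto the ball of radius $1/a$. Since $\|I-\frac a4\bar A\|\le1-a^2/8$, the final $L^2$ error is $\lesssim e^{-\ell}+e^{-\ell\beta}\lesssim e^{-\ell\beta}$. ∎

### D.2 Proof of Theorem 2

From now on, $\lesssim$ hides only logarithms. We use two facts.

First, if $\bar A^c+(\bar A^c)^\top\succeq2\alpha I$ with $\alpha\ge0$, expanding the fourth power gives
$$\|\theta^c_{t,h}\|_{L^4}\le(1-\eta\alpha+C\eta^2)\|\theta^c_{t,h-1}\|_{L^4}+3\eta. \tag{12}$$
Second, conditioning on all samples except the last one of each agent, A3 gives
$$\operatorname{Cov}(\theta_t\mid\text{past})\succeq v_0I,\qquad v_0=\sigma^2\eta^2/N. \tag{13}$$

Under the assumptions of the theorem, $r\gtrsim M$ and $1\ge v_0\gtrsim1$. Inequality (12) with $\alpha=1/\log M$ gives $\sup_t\|\theta_t\|_{L^4}\lesssim1$.

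Let $X_t=(1,\theta_{t-1})$. In block $j$, write $\theta_t-\theta_{t-1}=B_jX_t+\varphi_t$, where $B_j$ is the coefficient matrix of $g_j$ and $\varphi_t$ is a martingale difference. Denote block averages by $\langle\cdot\rangle$. The least-squares error is
$$\hat B_j-B_j=\langle\varphi_tX_t^\top\rangle\langle X_tX_t^\top\rangle^{-1}.$$
Put $S_t=\mathbb E[X_tX_t^\top\mid\theta_0,\dots,\theta_{t-2}]$. Both $\langle\varphi_tX_t^\top\rangle$ and $\langle X_tX_t^\top-S_t\rangle$ are averages of martingale differences. Their $L^2$ norms are $\lesssim r^{-1/2}$.

Let $\mu_t=\mathbb E[\theta_{t-1}\mid\theta_0,\dots,\theta_{t-2}]$. For a unit vector $(u_0,u)$, (13) gives
$$(u_0,u)^\top S_t(u_0,u)\ge(u_0+u^\top\mu_t)^2+v_0\|u\|^2\ge\frac{v_0}{2(1+\|\mu_t\|^2)}.$$
By Jensen's inequality, $\lambda_{\min}\langle S_t\rangle\ge v_0/(2+2\langle\|\mu_t\|^2\rangle)$.

Apply Markov's inequality and a union bound over the $P+1\lesssim1$ blocks. With probability at least $1-1/\log M$, we obtain $\max_j\|\hat B_j-B_j\|\lesssim M^{-1/2}$.

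On this event, (11) shows that $\sum_jw_j\hat g_j(\theta)$ differs from $\bar A(\theta_\star-\theta)$ by $\lesssim e^{-\ell\beta}$, uniformly on $\|\theta\|\le1/a$. Comparing the values at $\hat\theta$ and at $\theta_\star$ gives $a\|\hat\theta-\theta_\star\|\lesssim e^{-\ell\beta}$. ∎

### D.3 Proof of Theorem 3

**The noise dominates the bias.** Put $\epsilon_1=\sup_\Omega|1-F|$ and $\rho=M^{-1/2}\|w\|_1$. Since $m\ge0$,
$$\max_{x\ge1}\{(1+\varepsilon')\ell\omega-\tau m\}\ge(1+\varepsilon')\ell\beta .$$
Proposition 2 therefore gives $\epsilon_1\lesssim e^{-(1+\varepsilon')\ell\beta}$ and $\rho\lesssim e^{(\varepsilon'-\beta)\ell}$.

On the other hand, Lemma 3 gives $\epsilon_1+\rho\gtrsim e^{-\ell\beta}$. Since $\beta\ge2\varepsilon'$, we conclude that
$$\epsilon_1\le M^{-c}\rho,\qquad\rho\le M^{-c}. \tag{14}$$

**Moments.** The maps $Y_i(\theta)=b_i-A_i\theta$ are i.i.d., and $r\asymp n$. Write $\mathbb EY_i(\theta)=\tilde b-\tilde A\theta$ and $\tilde\theta=\tilde A^{-1}\tilde b$. By (11),
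$$\|\tilde A-\bar A\|+\|\tilde\theta-\theta_\star\|\le C\epsilon_1 .$$

By (12) with $\alpha=0$ and the independence of the agents, the centered output of each round has $L^4$ norm $\lesssim N^{-1/2}$. Hence $A_i-\tilde A$ and $b_i-\tilde b$ have $L^4$ norms $\lesssim\rho\sqrt r$.

The rounds in a sweep are independent, and $\|w\|_2\asymp\|w\|_1$. The barycentric coordinates of $\tilde\theta$ with respect to $e_0,\dots,e_d$ have squared sum at least $1/(d+1)$. Together with (13), these facts show that all eigenvalues of
$$\Sigma=r^{-1}\tilde A^{-1}\operatorname{Cov}\big(Y_1(\tilde\theta)\big)\tilde A^{-\top}$$
are $\asymp\rho^2$.

**Gaussian approximation.** With $\bar Y=r^{-1}\sum_iY_i(\tilde\theta)$, we have
$$\hat\theta-\theta_\star=\tilde A^{-1}\bar Y+(\hat A^{-1}-\tilde A^{-1})\bar Y+(\tilde\theta-\theta_\star).$$
By (T5), the first term is within $\lesssim n^{-1/2}$ of $\mathcal N(0,\Sigma)$, uniformly over convex sets.

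By Chebyshev's inequality, $\|\hat A-\tilde A\|$ and $\|\bar Y\|$ are at most $\rho^{3/4}$ outside an event of probability $\lesssim\rho^{1/2}$. By (14), the last two terms then have norm at most $M^{-c}\rho$. The second part of (T5) shows that the law of $\hat\theta-\theta_\star$ is within $M^{-c}$ of $\mathcal N(0,\Sigma)$ over convex sets.

**Bootstrap covariance.** Given the data, $\hat\theta^{\mathsf b}-\hat\theta\sim\mathcal N(0,\hat\Sigma)$, where
$$\hat\Sigma=r^{-2}\hat A^{-1}\sum_iY_i(\hat\theta)Y_i(\hat\theta)^\top\hat A^{-\top},\qquad Y_i(\hat\theta)=Y_i(\tilde\theta)-\bar Y-(A_i-\hat A)(\hat\theta-\tilde\theta).$$
The matrix $r^{-2}\sum_iY_i(\tilde\theta)Y_i(\tilde\theta)^\top$ deviates from its mean by $\lesssim\rho^2r^{-1/2}$ in $L^2$. For the two correction terms, we have
$$r^{-1}\mathbb E\|\bar Y\|^2\lesssim\rho^2/r,\qquad r^{-2}\sum_i\mathbb E\|A_i-\hat A\|^2\lesssim\rho^2,$$
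and $\|\hat\theta-\tilde\theta\|\le C\rho^{3/4}$ outside the exceptional event above.

The Markov and Cauchy–Schwarz inequalities now give $\|\hat\Sigma-\Sigma\|\le M^{-c}\rho^2$ with probability at least $1-M^{-c}$. On this event, Pinsker's inequality bounds the total variation distance between $\mathcal N(0,\hat\Sigma)$ and $\mathcal N(0,\Sigma)$ by $M^{-c}$, after decreasing $c$. Finally, $\|\hat\Sigma\|^{1/2}\lesssim\rho\lesssim M^{(\varepsilon-\beta)/2}$. ∎

## E Technical results

We use the following published results.

**(T1) Beurling estimate** (Lawler, 2005, Section 3.8). Suppose that a connected compact set comes within distance $r$ of $z$ and meets the circle of radius $R>r$ about $z$. Then Brownian motion from $z$ reaches this circle before meeting the set with probability at most $C\sqrt{r/R}$, where $C$ is universal.

**(T2) Extended maximum principle** (Ransford, 1995, Theorem 3.6.9). Let $u$ be subharmonic and bounded above on a domain contained in $\mathbb H$. If $\limsup u\le0$ at all but finitely many finite boundary points, then $u\le0$.

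**(T3) Weighted $\bar\partial$ estimate** (Hörmander, 1990, Theorem 4.4.2). Let $U$ be subharmonic on $\mathbb D$, and let $ge^{-U}\in L^2(\mathbb D)$. Then there is $u$ with $\bar\partial u=g$ in the sense of distributions and $\|ue^{-U}\|_{L^2(\mathbb D)}\le2\|ge^{-U}\|_{L^2(\mathbb D)}$.

**(T4) Polynomials of matrices** (Crouzeix and Palencia, 2017). If the numerical range of $A$ lies in $\Omega$, then $\|p(A)\|\le(1+\sqrt2)\sup_\Omega|p|$ for every polynomial $p$.

**(T5) Normal approximation** (Bentkus, 2003; Ball, 1993). Let $X_1,\dots,X_r$ be i.i.d. centered vectors in $\mathbb R^d$ with identity covariance. Then the law of $r^{-1/2}\sum_iX_i$ is within $C_d\,\mathbb E\|X_1\|^3/\sqrt r$ of $\mathcal N(0,I)$, uniformly over convex sets. Moreover, the $u$-neighborhood of the boundary of any convex set has standard Gaussian measure at most $C_d\,u$.
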